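# MARGINAL ANALYSIS OF THE VOLUMETRIC AND LEWIS WEIGHT CENTRAL PATHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The logarithmic central path of a linear program never responds to a change in the right-hand side faster than the fastest basic solution does. We ask how much of this survives for the $\ell_q$ Lewis weight barriers, $q\ge2$, which include the volumetric barrier ($q=2$) and the Lee–Sidford barrier. Consider a problem that is primal and dual strictly feasible, with $n$ non-negative variables and a feasible region of dimension $d$. First, we prove that the logarithmic bound holds up to the factor $(500q)^{4d}(n/d)^{2d/q}$, for every right-hand side, cost vector and barrier parameter. Second, we show that an exponential factor is unavoidable, even for totally unimodular matrices. If $d\ge2$, $n/d$ exceeds an absolute constant, and $q\le\ln^2(n/d)$, the worst-case factor is $(q(n/d)^{1/q})^{\Theta(d)}$. For the volumetric barrier this is $(n/d)^{\Theta(d)}$. Third, we show that the path converges to the center of the optimal set, formed within the affine hull of that set, and that this center obeys the same upper bound.

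**Key words:** Parametric linear programming, sensitivity analysis, volumetric center, Lewis weights, central path.

**AMS subject classification:** 90C05, 90C31, 90C51.

## 1 Introduction

When a linear program has many optimal solutions, the barrier function decides which one a path-following method approaches. It therefore also decides how that solution reacts to errors in the data. For the logarithmic barrier, Holder, Sturm, and Zhang [12, Theorem 3.4] proved that the derivative of the central path along a right-hand side direction $\delta b$ has norm at most $\chi_A\|\delta b\|$. Here $\chi_A$ is the condition number of Dikin [7], Stewart [17] and Todd [18], which depends only on the constraint matrix. The bound is independent of the barrier parameter, so it passes to the central optimal solution.

The logarithmic barrier is easily distorted by redundant inequalities [6]. The volumetric barrier of Vaidya [19] and the Lewis weight barrier of Lee and Sidford [13] limit this effect by letting the weight of each inequality depend on the current point. The weights then react to the data as well, which raises two questions:

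- Do these central paths have marginal derivatives that are bounded uniformly in the right-hand side, the cost vector and the barrier parameter?
- If so, is the bound comparable to the one for the logarithmic barrier?

The answer to the first question is yes, and the answer to the second is no. Theorem 3.1 shows that each component of the path moves at most $(500q)^{4d}(n/d)^{2d/q}$ times as fast as it does in the fastest basic solution. Theorem 4.1 shows that this is the right order, up to a constant in the exponent, whenever $d\ge2$, $n/d$ exceeds an absolute constant, and $2\le q\le\ln^2(n/d)$. The examples are systems of difference constraints, with repeated inequalities, in which one inequality is moved at unit speed. Every slack at the analytic center moves at speed at most one, while some slack at the volumetric center moves at speed $(n/d)^{\Omega(d)}$.

We know of no earlier bound of either kind. Holder and Caron [11] treat weighted analytic centers whose weights do not respond to the perturbation. Forsgren [8] extended Dikin's bound to diagonally dominant weight matrices, and Forsgren and Sporre [9] extended it to non-negative combinations of finitely many fixed positive semidefinite matrices. An example in Section 2 shows that the volumetric Hessians form no such family. The derivative estimates for Lewis weights in [13], and the recent estimates of all orders by Lu [15], are stated in local norms that are scaled by the slacks. The same example shows that comparisons in such norms do not suffice here. Mut and Terlaky [16] study the volumetric path and its limit for fixed data, and we discuss their work in Section 5.

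Section 2 defines the barriers. Sections 3 and 4 contain the upper and lower bounds. Section 5 treats convergence under simultaneous perturbations, and Section 6 lists what remains open.

## 2 Notation and Terminology

We consider
$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad A\in\mathbb R^{m\times n}.$$
As in [12], $(b,c)$ is *admissible* if this problem and its dual are strictly feasible. Let $d=n-m$, and let the columns of $Z\in\mathbb R^{n\times d}$ be a basis of $\operatorname{null}(A)$. The rows of $Z$ are $z_1^T,\dots,z_n^T$. If $Ar=b$, the feasible region is described by the $n$ inequalities $x=r+Z\phi\ge0$ in $\phi\in\mathbb R^d$. We write $X=\operatorname{diag}(x)$ and $W=\operatorname{diag}(w)$.

**Assumption:** $A$ has full row rank, $1\le d<n$, no $z_k$ is zero, $(b,c)$ is admissible, and $q\ge2$.

A variable with $z_k=0$ is determined by $b$ and would not appear in the barrier. For $x>0$, the *$\ell_q$ Lewis weight barrier* is
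$$F(x)=\min_{M\succ0}\left\{\frac1q\sum_{k=1}^n\frac{(z_k^TMz_k)^{q/2}}{x_k^q}-\frac12\ln\det M\right\}.\tag{2.1}$$
A different choice of $Z$ changes $F$ by a constant. The function of $M$ in braces has a positive definite Hessian and compact level sets. Its minimizer is therefore unique, depends smoothly on $(x,Z)$, and is characterized by
$$M^{-1}=\sum_k\frac{(z_k^TMz_k)^{q/2-1}}{x_k^q}\,z_kz_k^T.\tag{2.2}$$
For this $M$, define
$$\alpha_k=\frac{\|M^{1/2}z_k\|}{x_k},\qquad v_k=\frac{M^{1/2}z_k}{\|M^{1/2}z_k\|},\qquad w_k=\alpha_k^q,\qquad \rho_{kl}=v_k^Tv_l.$$
The $w_k$ are the *Lewis weights* [14] of $X^{-1}Z$. Equation (2.2) reads $\sum_kw_kv_kv_k^T=I$, so $\sum_kw_k=d$ and $0<w_k\le1$. Up to an additive constant,
$$F(x)=\tfrac12\ln\det(Z^TX^{-1}W^{1-2/q}X^{-1}Z).$$
This is the volumetric barrier when $q=2$, and the Lee–Sidford barrier when $q$ is of order $\ln n$.

Let $\|\cdot\|_w$ be the norm of the inner product $\langle f,g\rangle=\sum_kw_kf_kg_k$, and let
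$$P=(\rho_{kl}w_l)_{k,l},\qquad Q=(\rho_{kl}^2w_l)_{k,l}.$$
With respect to this inner product, $P$ is the orthogonal projector onto the image of the isometry $\xi\mapsto(v_k^T\xi)_k$. The matrix $Q$ is self-adjoint, positive semidefinite and stochastic, so $0\preceq Q\preceq I$. We need the Hessian of $F$ in all $n$ variables, and we recall the calculation.

**Lemma 2.1 (Lee and Sidford [13])** *We have $\nabla F=-X^{-1}w$ and $\nabla^2F=X^{-1}WKX^{-1}$, where*
$$K=(q+1)I-q^2Q\,(2I+(q-2)Q)^{-1}.$$
*In the weighted inner product, $I\preceq K\preceq(q+1)I$.*

**Proof.** The gradient follows from (2.1) by the envelope theorem. Let $x$ move with velocity $Xh$. Write the velocity of $M$ as $M^{1/2}YM^{1/2}$, and put $u_k=v_k^TYv_k$. Then $\dot w_k=qw_k(u_k/2-h_k)$, and differentiating (2.2) gives
$$Y=\sum_lw_l\big(qh_l-(q/2-1)u_l\big)v_lv_l^T.$$
Hence $u=2qQ(2I+(q-2)Q)^{-1}h$. The velocity of $-w_k/x_k$ is $(w_kh_k-\dot w_k)/x_k=w_k(Kh)_k/x_k$. The last claim follows from $0\preceq Q\preceq I$. **Q.E.D.**

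Since $\alpha_k\le1$, we have $\frac1nZ^TX^{-2}Z\preceq M^{-1}\preceq Z^TX^{-2}Z$. By the Cauchy–Binet formula, $F$ tends to $+\infty$ at the boundary of the orthant and is bounded below by $-d\ln\|x\|$ plus a constant. Thus, for $\mu>0$, the *central path*
$$x(b,c,\mu)=\operatorname{argmin}\{c^Tx+\mu F(x):Ax=b,\ x>0\}$$
is well defined and smooth. If the feasible region is bounded, its *center* is $x(b,0,1)$. The derivative $\dot x$ of $x(b+\theta\,\delta b,c,\mu)$ at $\theta=0$ is the solution of
$$A\dot x=\delta b,\qquad Z^T\nabla^2F(x)\,\dot x=0.\tag{2.3}$$

Our benchmark is
$$\beta_k=\max\{|u_k|:u\text{ is a basic solution of }Au=\delta b\},$$
where no sign restriction is placed on $u$. It satisfies $\beta_k\le\chi_A\|\delta b\|$, where
$$\chi_A=\sup\{\|(ADA^T)^{-1}AD\|:D\text{ is positive diagonal}\}.$$

**Lemma 2.2 (Dikin [7], Ben-Tal and Teboulle [3])** *If $A$ has full row rank and $D$ is positive diagonal, the minimizer of $u^TDu$ subject to $Au=\delta b$ is a convex combination of basic solutions.*

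The logarithmic barrier has a diagonal Hessian, so its central path satisfies $|\dot x_k|\le\beta_k$. This is the componentwise form of the bound in [12].

**Example:** Lemma 2.1 places $\nabla^2F$ within a factor $q+1$ of a diagonal matrix, but a comparison of this kind implies no bound. If $A=(1\ \ 0)$, $\delta b=1$, and the Hessian in (2.3) is replaced by $X^{-1}\begin{pmatrix}2&1\\1&2\end{pmatrix}X^{-1}$, then $\dot x_2=-x_2/(2x_1)$, which is unbounded.

Nor does the result of [9] apply to the Hessians of $F$. For $A=(1\ \ 1)$ and $q=2$, the ratio $|\partial_1\partial_2F|/\partial_2^2F$ is at least $2w_1x_2/(3x_1)$, which tends to infinity with $x_2/x_1$. The corresponding ratio is bounded on any cone generated by finitely many positive semidefinite matrices.

## 3 Marginal Analysis of the Central Path

We will rescale the coordinates so that the off-diagonal part of the Hessian is under control, using scale factors that are not much larger than the $\beta_k$. Fix $x>0$ and $\delta b$. For $u\in\mathbb R^n$, let $\hat u_k=u_k/(\alpha_kx_k)$. This map takes $\operatorname{null}(A)$ onto the range of $P$. Let $g$ be the element of $\mathcal S=\{\hat u:Au=\delta b\}$ with least weighted norm. Then $g=(I-P)\hat u$ for every $\hat u\in\mathcal S$.

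The first lemma constructs the scale factors from paths. It is a quantitative version of the fact that chordless paths in a tableau give circuits, which is used for condition numbers in [5].

**Lemma 3.1** *There is a vector $\omega$ such that, for all $k$ and $l$,*
$$|g_k|\le\omega_k\le\hat\beta_k\qquad\text{and}\qquad|\rho_{kl}|\,\omega_l\le25\,\omega_k.$$

**Proof.** We first show that, for every index set $S$ and every $k\notin S$,
$$\left|\det\begin{pmatrix}\rho_{SS}&g_S\\ \rho_{kS}&g_k\end{pmatrix}\right|\le\hat\beta_k.\tag{3.1}$$
If the vectors $v_l$, $l\in S$, are dependent, so are the first $|S|$ columns. Otherwise $0<\det\rho_{SS}\le1$, and the determinant equals $g'_k\det\rho_{SS}$, where
$$g'=g-\rho_{\cdot S}\,\rho_{SS}^{-1}g_S.$$
The columns $\rho_{\cdot l}$ lie in the range of $P$, and $\langle\rho_{\cdot l},f\rangle=f_l$ for every $f$ in that range. Hence $g'\in\mathcal S$, $g'_S=0$, and $g'$ is orthogonal to every $f$ in the range of $P$ with $f_S=0$. So $g'$ has least norm among the elements of $\mathcal S$ that vanish on $S$. The columns of $A$ outside $S$ have rank $m$, because the $z_l$, $l\in S$, are independent. Lemma 2.2, applied to those columns, gives $|g'_k|\le\hat\beta_k$. This proves (3.1).

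Now define
$$\omega_k=\max\ 25^{-r}\,|\rho_{k_0k_1}\rho_{k_1k_2}\cdots\rho_{k_{r-1}k_r}\,g_{k_r}|,$$
where the maximum is over all $r\ge0$ and all index sequences with $k_0=k$. Only the inequality $\omega_k\le\hat\beta_k$ needs proof, and we may suppose that $\omega_k>0$. Take a maximizing sequence. Its indices are distinct, since removing a loop increases the value. If $r=0$, use (3.1) with $S=\emptyset$.

If $r\ge1$, form the square matrix $G$ of order $r+1$ with entries
$$G_{ij}=\rho_{k_{i-1}k_j}\quad(j\le r),\qquad G_{i,r+1}=g_{k_{i-1}}.$$
By (3.1), $|\det G|\le\hat\beta_k$. Let $\Pi_j=G_{11}\cdots G_{jj}$ and $\Pi_0=1$, so that $\omega_k=25^{-r}|\Pi_{r+1}|$. No shortcut improves the sequence, and therefore
$$|G_{ij}|\le25^{i-j}\,|\Pi_j/\Pi_{i-1}|\qquad(j>i).$$
For $j<i$ we have $|G_{ij}|\le1$ and $|\Pi_{i-1}/\Pi_j|\le1$. The matrix with entries $5^{j-i}G_{ij}\Pi_{i-1}/\Pi_j$ thus has unit diagonal, and its other entries are at most $5^{-|i-j|}$ in absolute value. By Gershgorin's theorem its eigenvalues have modulus at least $1/2$. Its determinant is $\det G/\Pi_{r+1}$. Consequently
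$$\omega_k\le25^{-r}2^{r+1}\hat\beta_k\le\hat\beta_k.$$
**Q.E.D.**

The second lemma flattens the scale factors. Afterwards, two coordinates either have the same scale or interact weakly. The construction adapts the covering idea of the classical rising sun and Cartan lemmas.

**Lemma 3.2** *Let $\omega>0$ satisfy $|\rho_{kl}|\omega_l\le25\omega_k$ for all $k,l$. There is a vector $\sigma$ with $\omega\le\sigma\le(2\cdot10^9q^2)^d\,\omega$ such that, for every $k$,*
$$\sum_{l:\ \sigma_l\ne\sigma_k}w_l\,|\rho_{kl}|\max\left\{\frac{\sigma_k}{\sigma_l},\frac{\sigma_l}{\sigma_k}\right\}\le\frac1q.\tag{3.2}$$

**Proof.** Put $f_k=\ln\omega_k$ and $a=\ln(100q)$, and reorder so that $f_1\le\dots\le f_n$. The hypothesis says that $|\rho_{kl}|\le25e^{-|f_k-f_l|}$. We build a closed set $E=E^0\cup E^+\cup E^-$ on the real line, and write $|E|$ for its measure.

Let $E^0=\bigcup_j[f_j-a,f_j+a]$. Choose a maximal collection of the $f_j$ with mutual distances at least $5$. The Gram matrix of the corresponding $v_j$ is strictly diagonally dominant, because $50\sum_{i\ge1}e^{-5i}<1$. The collection therefore has at most $d$ members, and $|E^0|\le d(10+2a)$.

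Next, lay down closed intervals $I_1^+,\dots,I_n^+$ of lengths $w_1,\dots,w_n$ from left to right. The interval $I_j^+$ starts at $f_j$ or at the right end of $I_{j-1}^+$, whichever is larger. Their union $E^+$ has measure $d$ and contains every point between $f_j$ and $I_j^+$. Define $I_j^-$ and $E^-$ in the same way from right to left. Then $|E|\le d(12+2a)$.

Set
$$\ln\sigma_k=f_k+|E\cap[f_k,\infty)|.$$
The bounds on $\sigma$ follow from $e^{12+2a}\le2\cdot10^9q^2$.

Suppose that $\sigma_k\ne\sigma_l$. Let $J$ be the closed interval between $f_k$ and $f_l$, and let $\nu_{kl}=\sum_{j:f_j\in J}w_j$. Since $|\ln\sigma_k-\ln\sigma_l|=|J\setminus E|$, there is a point $t\in J\setminus E$. The parts of $J$ within distance $a$ of its two ends lie on opposite sides of $t$, so $|E\cap J|\ge2a$.

For $f_j\in J$, the interval $I_j^+$ lies in $[f_j,t]$ if $f_j<t$, and $I_j^-$ lies in $[t,f_j]$ if $f_j>t$. These intervals do not overlap, so $|E\cap J|\ge\nu_{kl}$. Therefore
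$$|\rho_{kl}|\,e^{|\ln\sigma_k-\ln\sigma_l|}\le25e^{-|E\cap J|}\le25e^{-a}e^{-\nu_{kl}/2}.$$
On each side of $f_k$, the sum of $w_le^{-\nu_{kl}/2}$ is at most $\int_0^\infty e^{-s/2}ds=2$. The sum in (3.2) is thus at most $100e^{-a}=1/q$. **Q.E.D.**

We now conjugate (2.3) by these scale factors, as in the method of Combes and Thomas [4]. Conjugation preserves the determinant, and we use the determinant to bound the inverse.

**Theorem 3.1** *Under the standing assumption, it holds for all $\mu>0$, all $\delta b$ and all $k$ that*
$$|\dot x_k|\le\Gamma\beta_k,\qquad\text{where }\Gamma=(500q)^{4d}\,(n/d)^{2d/q}.$$

**Proof.** Let $D=\operatorname{diag}(\alpha)$ and $h_k=\dot x_k/(\alpha_kx_k)$. By Lemma 2.1, system (2.3) says that $(I-P)h=g$ and $PDKDh=0$. Hence
$$Th=g,\qquad T=I+P(DKD-I).$$

We begin with the determinant. The matrix $T$ is block triangular with respect to the range and the kernel of $P$. Its diagonal blocks are the compression of $DKD\succeq D^2$ and an identity. Thus
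$$\det T\ge\det\sum_kw_k\alpha_k^2v_kv_k^T\ge\prod_k\alpha_k^{2w_k}=\exp\Big(\frac2q\sum_kw_k\ln w_k\Big)\ge(d/n)^{2d/q}.\tag{3.3}$$
The second inequality is due to Ball [2]. Indeed, the Cauchy–Binet formula writes that determinant as the expectation of $\prod_{k\in S}\alpha_k^2$, for a random set $S$ that contains $k$ with probability $w_k$, and Jensen's inequality applies. The last inequality uses $\sum_kw_k=d$.

Take $\omega$ from Lemma 3.1 and add $\varepsilon>0$ to each component. The result satisfies the hypothesis of Lemma 3.2, which supplies $\sigma$. With $\Sigma=\operatorname{diag}(\sigma)$, write $\tilde Y=\Sigma^{-1}Y\Sigma$ for matrices and $\tilde f=\Sigma^{-1}f$ for vectors.

Split $\tilde P=P_0+P_1$ and $\tilde Q=Q_0+Q_1$, where $P_0$ and $Q_0$ retain the entries with $\sigma_k=\sigma_l$. These are block diagonal parts of $P$ and $Q$, so both lie between $0$ and $I$. By (3.2) and the Schur test, $\|P_1\|_w\le1/q$ and $\|Q_1\|_w\le1/q$. It follows that
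$$\|\tilde P\|_w\le\tfrac32,\qquad\|\tilde Q\|_w\le\tfrac32,\qquad\|(2I+(q-2)\tilde Q)^{-1}\|_w\le1.$$
Hence $\|\tilde K\|_w\le q+1+\frac32q^2\le\frac94q^2$. Since $\tilde D=D$ and $\|D\|_w\le1$, we obtain $\|\tilde T\|_w\le4q^2$.

The rank of $\tilde T-I$ is at most $d$, so at most $d$ singular values of $\tilde T$ exceed one. Together with (3.3), this gives
$$\|\tilde T^{-1}\|_w\le(4q^2)^d(n/d)^{2d/q}.$$
As $\|\tilde g\|_\infty\le1$, we have $\|\tilde g\|_w\le\sqrt d$, and so
$$\|\tilde h\|_w\le\sqrt d\,(4q^2)^d(n/d)^{2d/q}.$$

To pass to components, use $\tilde h=\tilde g+P_0\tilde h+P_1\tilde h$. The identity $\sum_lw_l\rho_{kl}^2=1$, the Cauchy–Schwarz inequality and (3.2) yield
$$\|\tilde h\|_\infty\le1+\|\tilde h\|_w+\tfrac12\|\tilde h\|_\infty.$$
Since $4\sqrt d\le4^d$, we conclude that $\|\tilde h\|_\infty\le(16q^2)^d(n/d)^{2d/q}$. Therefore
$$|h_k|\le\sigma_k\|\tilde h\|_\infty\le(3.2\cdot10^{10}q^4)^d(n/d)^{2d/q}(\hat\beta_k+\varepsilon)\le\Gamma(\hat\beta_k+\varepsilon).$$
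Let $\varepsilon\downarrow0$ and multiply by $\alpha_kx_k$. **Q.E.D.**

The strictly feasible right-hand sides form a convex set, so the bound can be integrated.

**Corollary 3.1** *If $(b,c)$ and $(b',c)$ are admissible, then for all $\mu>0$,*
$$\|x(b',c,\mu)-x(b,c,\mu)\|_\infty\le\Gamma\chi_A\|b'-b\|.$$

## 4 Sharpness of the Marginal Bound

We construct a polygon whose center moves much faster than the inequality that drives it, and then connect copies of this polygon in a chain. Repeated inequalities and widely separated scales are familiar devices from the study of central path curvature [1, 6]. The constants implied by $O$, $\Omega$ and $\Theta$ are absolute. Define
$$\lambda(t)=\min\{q,\ln^2t\}\;t^{1/q},$$
and note that $\lambda(t)\ge\ln t$ for $t\ge e$.

For $\phi\in\mathbb R^2$, let $t_1=\phi_1$, $t_2=\phi_2-\phi_1$ and $t_3=-\phi_2$. A *triangle system* consists of inequalities $x_k=r_k+\epsilon_kt_i\ge0$ with $r_k>0$ and $\epsilon_k=\pm1$. We call $i\in\{1,2,3\}$ the *side* of inequality $k$.

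**Lemma 4.1** *For every $q\ge2$ and every integer $R\ge5$, there is a bounded triangle system with the following properties.*

1. *It has at most $4R+2$ inequalities, at least two on each side, and its center is $\phi=0$.*
2. *There is an inequality $j$ on side 3, with $\epsilon_j=1$, such that increasing $r_j$ at unit rate moves some coordinate $\phi_o$ of the center at speed $\Omega(\lambda(R)^{1/5})$.*

**Proof.** Let $\tau_i=-\frac1q\ln\sum_kx_k^{-q}$, where the sum is over side $i$. By (2.1), $F=\Phi(\tau)$, where $\Phi$ is the barrier of the system with one inequality on each side and slacks $e^{\tau_i}$. Let $\bar w_i=-\partial\Phi/\partial\tau_i$ be the Lewis weights of that system, and let $\pi_i=1-\bar w_i$.

With $a_i=\bar w_i^{1-2/q}e^{-2\tau_i}$, equation (2.2) is equivalent to $\pi_i=a_i^{-1}/(a_1^{-1}+a_2^{-1}+a_3^{-1})$. Equivalently, $\pi$ is a positive probability vector and
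$$\pi_i\,\bar w_i^{1-2/q}\,e^{-2\tau_i}\quad\text{is independent of }i.\tag{4.1}$$
Differentiating (4.1) subject to $\sum_i\pi_i=1$ gives
$$\Lambda:=\nabla^2\Phi=2\left(\operatorname{diag}(\ell)-\frac{\ell\ell^T}{\ell_1+\ell_2+\ell_3}\right),\qquad\frac{\ell_i}{\bar w_i}=\frac1{\bar w_i/\pi_i-1+2/q}.$$
In both constructions below $1/5\le\pi_i\le2/5$. Hence $\ell_i=\Theta(1)$, and the entries of $\Lambda$ are $O(1)$.

On side $i$, let $p_k=x_k^{-q}e^{q\tau_i}$, which is a probability vector, and let $y_k=\epsilon_k/x_k$. Define
$$\bar y_i=\sum_kp_ky_k,\qquad\kappa_i=\sum_kp_k\big(y_k^2+q(y_k-\bar y_i)^2\big).$$
Regard $t_1,t_2,t_3$ as independent variables. Then $\partial\tau_i/\partial t_i=\bar y_i$ and $\partial p_k/\partial t_i=-qp_k(y_k-\bar y_i)$. For $j$ on side 3 we obtain, with the Kronecker symbol $\delta_{il}$,
$$\begin{aligned}
\partial F/\partial t_i&=-\bar w_i\bar y_i,\\
H_{il}:=\partial^2F/\partial t_i\partial t_l&=\Lambda_{il}\bar y_i\bar y_l+\delta_{il}\bar w_i\kappa_i,\\
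G_i:=\partial^2F/\partial t_i\partial r_j&=\frac{p_j}{x_j}\Big(\Lambda_{i3}\bar y_i+\delta_{i3}\bar w_3\big(y_j+q(y_j-\bar y_3)\big)\Big).
\end{aligned}$$
The constraint on $t$ is $t_1+t_2+t_3=0$, so a point is the center exactly when $\bar w_i\bar y_i$ is independent of $i$. The velocity $\dot t$ of the center makes $G_i+\sum_lH_{il}\dot t_l$ independent of $i$. For $i\ne i'$, this gives
$$2\|\dot\phi\|_\infty\ge\|\dot t\|_\infty\ge\frac{|G_i-G_{i'}|}{\sum_l(|H_{il}|+|H_{i'l}|)}.\tag{4.2}$$

*First construction.* Let $\varepsilon=R^{-1/q}$, $\pi=(1/5,2/5,2/5)$ and $e^{2\tau_i}=\pi_i\bar w_i^{1-2/q}$. Then (4.1) holds and $1<e^{-\tau_i}\le5/2$. Put $(R_1,R_2,R_3)=(R,R,1)$. On side $i$ place

- $R_i$ inequalities with $\epsilon_k=1$ and $r_k=e^{\tau_i}(R_i/s_i)^{1/q}$, and
- $R_i$ inequalities with $\epsilon_k=-1$ and $r_k=e^{\tau_i}(R_i/(1-s_i))^{1/q}$.

For any $s_i\in[1/2,1)$ this realizes the prescribed $\tau_i$ at $\phi=0$, and
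$$\bar y_i=e^{-\tau_i}R_i^{-1/q}\big(s_i^{1+1/q}-(1-s_i)^{1+1/q}\big).$$
These values cover $[0,\varepsilon]$. We may therefore choose the $s_i$ so that $\bar w_i\bar y_i=\varepsilon/2$ for all $i$, and then $\phi=0$ is the center.

Let $j$ be the inequality on side 3 with $\epsilon_j=1$. Then $p_j/x_j\ge2^{-3/2}$. Since $\ell_2/\bar w_2\ge2/3$ and $\ell_1/\bar w_1\le1/3$,
$$G_1-G_2=\frac{p_j}{x_j}\cdot\frac{\varepsilon\,\ell_3}{\ell_1+\ell_2+\ell_3}\left(\frac{\ell_2}{\bar w_2}-\frac{\ell_1}{\bar w_1}\right)=\Omega(\varepsilon).$$
All three $\bar y_i$ are $O(\varepsilon)$, and so is every $y_k$ on sides 1 and 2. Thus $H_{1l}$ and $H_{2l}$ are $O(q\varepsilon^2)$. By (4.2), the speed is $\Omega(R^{1/q}/q)$.

*Second construction.* Let $\bar q=\min\{q,\ln^2R\}$ and $R'=\lfloor e^{\sqrt{\bar q}}\rfloor\le R$. On each side place one inequality with $r_k=1$ and $R'$ inequalities with $r_k=(R')^{1/q}$, all with $\epsilon_k=1$. By symmetry, $\pi_i=1/3$ and the center is $\phi=0$.

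On each side, $y_k$ takes the values $1$ and $1-\zeta$ with probability $1/2$ each, where $\zeta=1-(R')^{-1/q}$. We have
$$\frac{\sqrt{\bar q}}{4q}\le\zeta\le\frac{\sqrt{\bar q}}q.$$
Hence $q\zeta^2\le1$, and all $H_{il}$ are $O(1)$. Let $j$ be the inequality on side 3 with $r_j=1$. Since $\Lambda_{33}>\Lambda_{13}$, we have $G_3-G_1\ge q\zeta/6$. By (4.2), the speed is $\Omega(\sqrt{\bar q})$.

We take the better of the two constructions. If $q\le\ln^2R$, then
$$\max\{R^{1/q}/q,\sqrt q\}\ge(R^{1/q}/q)^{1/5}(\sqrt q)^{4/5}=\lambda(R)^{1/5}.$$
Otherwise $\lambda(R)\le e\ln^2R$, and the second construction suffices. **Q.E.D.**

The barrier of a chain is not the sum of the barriers of its links. The next lemma shows that the speeds nevertheless multiply when the links have very different sizes.

**Lemma 4.2** *Write a system from Lemma 4.1 as $r+Y\phi\ge0$, and let $\gamma=|\dot\phi_o|$ be its speed. For $L\ge1$ and $\eta>0$, consider the polytope in the variables $\phi^1,\dots,\phi^L\in\mathbb R^2$ given by*
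$$x^i=\eta^{-i}r+Y\phi^i+\phi_o^{i-1}e_j\ge0,\qquad i=1,\dots,L,$$
*where $e_j$ is the $j$th unit vector and $\phi_o^0$ stands for the parameter $\theta$. At $\theta=0$, the derivative of its center satisfies $|\dot\phi_o^L|\to\gamma^L$ as $\eta\downarrow0$.*

**Proof.** Let $\Psi(\xi;\eta_2,\dots,\eta_L)$ be the barrier (2.1), at the slack vector $\xi$, of the block matrix with diagonal blocks $Y$ and subdiagonal blocks $\eta_ie_je_o^T$. It is smooth in all its arguments. Rescaling rows and columns shows that the barrier of the chain is $\Psi(\xi;\eta,\dots,\eta)$ plus a constant, where $\xi^i=\eta^ix^i$.

If $\eta_i=0$, then (2.2) has a block diagonal solution. In this case $\Psi$ is a function of the first $i-1$ links plus a function of the others. Moreover, $\Psi$ is even in each $\eta_i$, because reversing the signs of all rows and columns of links $i,\dots,L$ changes only the sign of $\eta_i$.

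Let $\Psi_{il}$ denote the blocks of the Hessian with respect to $\xi$. For $i<l$, the block $\Psi_{il}$ vanishes to second order on each of the hyperplanes $\eta_{i+1}=0,\dots,\eta_l=0$. By Taylor's formula, when all parameters equal $\eta$ and $\xi$ is near $(r,\dots,r)$,
$$\|\Psi_{il}\|\le C\eta^{2|i-l|}.\tag{4.3}$$
Here $C$ may depend on the system and on $L$, but not on $\eta$.

In the variables $\eta^i\phi^i$, and with $\theta=0$, the problem at $\eta=0$ consists of $L$ separate copies of the triangle system. By the implicit function theorem, the rescaled slack vector $\xi$ of the center tends to $(r,\dots,r)$ as $\eta\downarrow0$. Hence $\Psi_{ii}\to H$, the Hessian of the barrier of the triangle system at $r$.

The Hessian in the original slacks has blocks $\eta^{i+l}\Psi_{il}$. The equations in (2.3) that belong to $\phi^i$, divided by $\eta^{2i}$, are
$$Y^T\sum_l\eta^{l-i}\Psi_{il}\dot x^l+\eta^2e_oe_j^T\sum_l\eta^{l-i-1}\Psi_{i+1,l}\dot x^l=0.$$
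The second term is absent for $i=L$. By (4.3), this linear system in $\dot\phi^1,\dots,\dot\phi^L$ converges to
$$Y^TH(Y\dot\phi^i+\dot\phi_o^{i-1}e_j)=0,\qquad\dot\phi_o^0=1.$$
The limit is block triangular and non-singular, so the solutions converge as well. In the limit, $\dot\phi^i$ is $\dot\phi_o^{i-1}$ times the velocity of the center of the triangle system. Thus $|\dot\phi_o^L|\to\gamma^L$. **Q.E.D.**

**Theorem 4.1** *There is an absolute constant $C_0$ with the following property. Let $q\ge2$, $d\ge2$ and $n\ge C_0d$. There exist a totally unimodular matrix $A$ with at most $n$ columns and nullity $d$, a vector $b$ with a bounded and strictly feasible region, and a column $\delta b$ of $A$, such that every $\beta_k$ is at most one and the center satisfies*
$$\|\dot x\|_\infty\ge\lambda(n/d)^{d/18}.$$

**Proof.** Let $R=\lfloor n/(3d)\rfloor$ and $L=\lfloor d/2\rfloor\ge d/3$. For large $C_0$ we have $\lambda(R)\ge\lambda(n/d)/8$. Since $\lambda(n/d)\ge\ln C_0$, Lemma 4.1 gives a speed $\gamma>\lambda(n/d)^{1/6}$ once $C_0$ is large enough.

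Form the chain of Lemma 4.2. If $d$ is odd, add one independent variable confined to an interval, which only adds a separate term to the barrier. The number of inequalities is at most $L(4R+2)+2\le n$. For small $\eta$,
$$|\dot\phi_o^L|>\lambda(n/d)^{d/18}.$$
Some slack in the last link equals a constant plus or minus $\phi_o^L$, and so moves at this speed.

Every inequality bounds a variable or a difference of two variables. This includes inequality $j$ of link $i>1$, whose variable part is $\phi_o^{i-1}-\phi_2^i$. Thus the matrix $Z$ of the chain is totally unimodular. Order its rows so that $Z=\binom{Z_1}{Z_2}$ with $Z_2$ non-singular, and take $A=(I\ \ -Z_1Z_2^{-1})$. This matrix is also totally unimodular.

The parameter $\theta$ enters a single inequality, so $\delta b$ is a column of $A$. By Cramer's rule, every basic solution of $Au=\delta b$ has entries in $\{0,\pm1\}$. **Q.E.D.**

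Let $\Gamma^*(q,n,d)$ be the least constant for which $|\dot x_k|\le\Gamma^*\beta_k$ holds in all problems that satisfy our assumption and have nullity $d$ and at most $n$ variables. For the logarithmic barrier, the corresponding constant is one. Since $500q\le q^{10}$, Theorems 3.1 and 4.1 combine as follows.

**Corollary 4.1** *If $d\ge2$, $n\ge C_0d$ and $2\le q\le\ln^2(n/d)$, then*
$$\big(q\,(n/d)^{1/q}\big)^{d/18}\le\Gamma^*(q,n,d)\le\big(q\,(n/d)^{1/q}\big)^{40d}.$$
*In particular, for $d\ge2$ and $n\ge C_0d$, the constant is $(n/d)^{\Theta(d)}$ for the volumetric barrier. It is $(\ln n)^{\Theta(d)}$ if $q=\ln n$ and, in addition, $n\ge d^2$.*

## 5 Convergence Under Parameterization

We finish by carrying the upper bound over to optimal solutions. Let $\mathcal P^*$ be the optimal set for $(b,c)$, which is bounded. Let $(B|N)$ be the optimal partition, so that $B$ indexes the variables that are positive somewhere on $\mathcal P^*$. Let the $d^*$ columns of $Z^*$ be a basis of $\{u:Au=0,\ u_N=0\}$, and let $F^*$ be the barrier (2.1) formed from the non-zero rows of $Z^*$. If $d^*=0$, set $F^*=0$. The *central optimal solution* $x^*(b,c)$ is the minimizer of $F^*$ on the relative interior of $\mathcal P^*$.

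The next result is the analogue of Theorems 4.1–4.3 in [12]. For further results on the logarithmic barrier, see Holder [10].

**Theorem 5.1** *Let $(b,c)$ be admissible. Suppose that $b^i\to b$, $\mu^i\downarrow0$ and $(c^i-c)/\mu^i\to\bar c\in\mathbb R^n$. Then*
$$x(b^i,c^i,\mu^i)\to\operatorname{argmin}\{\bar c^Tx+F^*(x):x\in\mathcal P^*,\ x_B>0\}.$$
*In particular, $x(b,c,\mu)\to x^*(b,c)$ as $\mu\downarrow0$.*

**Proof.** The data are admissible for large $i$, and Corollary 3.1 allows us to assume that $b^i=b$. Write $x=x(b,c^i,\mu^i)$ and $\bar c^i=(c^i-c)/\mu^i$. The optimality condition is
$$Z^T(c/\mu^i+\bar c^i-X^{-1}w)=0.\tag{5.1}$$
Fix $x'\in\mathcal P^*$ with $x'_B>0$. Since $x'-x$ lies in the range of $Z$, (5.1) gives
$$\frac{c^T(x-x')}{\mu^i}+\sum_kw_k\frac{x'_k}{x_k}=d+(\bar c^i)^T(x'-x).$$
Both terms on the left are non-negative. It follows that $(c^i)^T(x-x')\le d\mu^i$, so strict dual feasibility makes the sequence $x$ bounded. The right side is then bounded too. Hence every cluster point $\bar x$ is optimal, and $\sum_kw_kx'_k/x_k$ is bounded.

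We next show that $\bar x_B>0$. Write $h_k=(x'_k-x_k)/x_k=\alpha_kv_k^T\xi$, where $\xi\in\mathbb R^d$. The sum $\sum_kw_k|h_k|$ is bounded. In the identity $\|\xi\|^2=\sum_kw_k(v_k^T\xi)^2$, the indices with $w_k<1/(2n)$ contribute at most $\|\xi\|^2/2$. The others contribute at most $(2n)^{1/q}\|\xi\|\sum_kw_k|h_k|$. So $\xi$ is bounded. As $|h_k|\le\|\xi\|$, the ratios $x'_k/x_k$ are bounded, and $\bar x_B>0$.

If $d^*=0$ we are done. Otherwise, choose $Z$ so that its first $d^*$ columns are $Z^*$, and denote the rows of $Z^*$ by $(z_k^*)^T$. The vectors $z_k$, $k\in N$, then span the last $d-d^*$ coordinate directions. Since $z_k^TMz_k\le x_k^2$ for all $k$, the matrices $M$ are bounded. Along a subsequence with $x\to\bar x$, they converge to a matrix of the form $\operatorname{diag}(M^*,0)$.

Multiply (2.2) on the left by $M$ and keep its first $d^*$ columns. The terms with $k\in N$ disappear. In the limit we obtain
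$$I=M^*\sum_{k:\ z_k^*\ne0}\frac{((z_k^*)^TM^*z_k^*)^{q/2-1}}{\bar x_k^q}\,z_k^*(z_k^*)^T.$$
Thus $M^*$ is positive definite and solves (2.2) for $F^*$ at $\bar x$. Consequently, the weights $w_k$ with $z_k^*\ne0$ converge to the Lewis weights of $F^*$ at $\bar x$.

Finally, $(Z^*)^Tc=0$, so the first $d^*$ equations of (5.1) tend to $(Z^*)^T(\bar c+\nabla F^*(\bar x))=0$. By strict convexity, this determines $\bar x$. **Q.E.D.**

Letting $\mu\downarrow0$ in Corollary 3.1 gives a bound that remains valid across changes of the optimal partition.

**Corollary 5.1** *If $(b,c)$ and $(b',c)$ are admissible, then*
$$\|x^*(b',c)-x^*(b,c)\|_\infty\le\Gamma\chi_A\|b'-b\|.$$

The lower bound of Theorem 4.1 also applies to $x^*$, since for $c=0$ the central optimal solution is the center of the feasible region.

Mut and Terlaky [16] report a linear program whose volumetric path does not converge to the volumetric center of the optimal set. As we recall their definition, that center is obtained by deleting the active inequalities while keeping the determinant in the ambient dimension. Our $F^*$ is formed within the affine hull of the optimal set, and the two notions differ.

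**Example:** Minimize $\phi_2$ subject to $0\le\phi_1\le1$, $\phi_2\ge0$ and $\phi_1+\phi_2\le2$. Let $f=\phi_1^{-2}+(1-\phi_1)^{-2}$ and $g=(2-\phi_1)^{-2}$. The volumetric path converges to the minimizer of $f+g$ on the optimal edge. The ambient determinant of the inactive inequalities is $fg$. These functions have no common critical point, because $f>g$ and $g'>0$.

## 6 Concluding remarks

The volumetric and Lewis weight central paths shift in a uniformly Lipschitz manner with the right-hand side, as the logarithmic path does. Their Lipschitz constant, however, can be exponential in the dimension on network problems where the logarithmic constant is one. Each point of these paths also lies on a weighted logarithmic path, and with the weights frozen, Lemma 2.2 would give $|\dot x_k|\le\beta_k$. The amplification is therefore caused entirely by the response of the weights.

We have not determined the constant in the exponent, and our lower bound does not cover $n<C_0d$. For $q>\ln^2(n/d)$ the lower bound remains exponential in $d$, but it need not match the upper bound. The examples use repeated inequalities and right-hand sides of very different magnitudes. They concern the sensitivity of solutions and imply no lower bound on iteration counts. We do not know the corresponding worst-case factor for the universal barrier.
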